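\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\head}[1]{\smallbreak\noindent\textbf{#1}\ \ }
\newcommand{\pt}[1]{\smallbreak\noindent\textup{#1}\ \ }
\newcommand{\E}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\intercal}
\newcommand{\bA}{\bar A}
\newcommand{\bpsi}{\bar\psi}
\newcommand{\bzeta}{\bar\zeta}
\newcommand{\tth}{\tilde\theta}
\newcommand{\tpsi}{\tilde\psi}
\newcommand{\tzeta}{\tilde\zeta}
\newcommand{\eps}{\varepsilon}
\newcommand{\gap}{\mathfrak{g}}
\newcommand{\nmix}{n_{\mathsf{mix}}}
\newcommand{\zb}{z^\bullet}
\newcommand{\clF}{\mathcal{F}}
\newcommand{\clE}{\mathcal{E}}
\newcommand{\clM}{\mathcal{M}}
\newcommand{\Sst}{\Sigma^*_\Theta}
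\newcommand{\Sreg}{\Sigma^\bullet_\Theta}
\newcommand{\Scr}{\Sigma^{\mathsf{CR}}_\Theta}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}

\title{Sharp Variance Bounds and Regeneration for\\ Relative Temporal-Difference Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sakha, Kamalapurkar and Meyn showed that relative TD($\lambda$) learning with linear function approximation has asymptotic covariance bounded uniformly in the discount factor $\gamma$. They require that the function class contain no non-zero constant, and that $\lambda\gamma$ stay away from one. This paper removes both restrictions. For every full-rank basis the covariance is $O(1/(1-\lambda\gamma)+1/\tau^2)$, where $\tau$ is an explicit scalar that the baseline keeps away from zero, and neither term can be improved. A regenerative version of the algorithm, with $O(d)$ memory and the same limit, eliminates the first term. Its covariance never exceeds that of the original algorithm, and lies within a constant of the Cram\'er--Rao bound uniformly over $\lambda\gamma<1$. We also determine exactly which baselines are stabilizing for every basis, and prove a corrected form of a conjecture on asymptotic bias for $\lambda>0$.

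\head{Keywords:} reinforcement learning; stochastic approximation; eligibility traces; regeneration.
\end{abstract}

\tableofcontents

\section{Introduction}

Let $Z_n=(X_n,U_n)$ be the state-action process of a finite Markov decision process under a fixed randomized stationary policy. It is a Markov chain on a finite set $\mathsf Z$, with transition matrix $P$ and invariant pmf $\varpi$. Given a cost function $c$ and a discount factor $\gamma$, policy evaluation asks for
\[
Q(z)=\sum_{k\ge0}\gamma^k\,\E[c(Z_k)\mid Z_0=z].
\]
We seek an approximation $Q^\theta=\theta^\T\psi$, where $\psi\colon\mathsf Z\to\R^d$ is a given basis.

The mean of $Q$ is of order $1/(1-\gamma)$, although it plays no part in policy improvement. Relative temporal-difference (RTD) methods suppress this component. The question addressed here is how much variance remains once this is done, and how much of it is avoidable.

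\subsection{Temporal difference methods}

Fix $\gamma,\lambda\in[0,1]$ with $\beta:=\lambda\gamma<1$, a weight $\delta\ge0$, and a baseline pmf $\mu$. On-policy RTD($\lambda$) learning is the recursion
\begin{equation}\label{e:rtd}
\begin{aligned}
\theta_{n+1}&=\theta_n+\alpha_{n+1}\zeta_n\bigl[c(Z_n)+\gamma Q^{\theta_n}(Z_{n+1})-Q^{\theta_n}(Z_n)-\delta\,\mu(Q^{\theta_n})\bigr],\\
\zeta_n&=\beta\zeta_{n-1}+\psi(Z_n),\qquad \zeta_{-1}=0,
\end{aligned}
\end{equation}
with $\theta_0\in\R^d$ given. Standard TD($\lambda$) is the case $\delta=0$. The mean flow is $\frac{d}{dt}\vartheta=\bA\vartheta+\bar b$, where, with expectations in steady state,
\[
\bA=\E\bigl[\zeta_0\{\gamma\psi(Z_1)-\psi(Z_0)-\delta\mu(\psi)\}^\T\bigr],\qquad \bar b=\E[\zeta_0c(Z_0)].
\]
Its stationary point is denoted $\theta^*$.

\subsection{Convergence rates}

We take $\alpha_n=\min(\alpha_0,n^{-\rho})$ with $\alpha_0>0$ and $\frac12<\rho<1$. Accuracy is measured by the bias $\E[\theta_n-\theta^*]$, and by the asymptotic covariance of the Polyak--Ruppert average \cite{PJ}:
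\begin{equation}\label{e:cov}
\Sst=\lim_{N\to\infty}N\,\E\bigl[(\theta^{\mathsf{PR}}_N-\theta^*)(\theta^{\mathsf{PR}}_N-\theta^*)^\T\bigr],\qquad \theta^{\mathsf{PR}}_N=\frac1N\sum_{n<N}\theta_n .
\end{equation}
Write $\bpsi=\varpi(\psi)$ and $R=\varpi(\psi\psi^\T)$. Then $\trace(R\Sst)$ is the scaled mean-square error of the estimated function in $L^2(\varpi)$. It depends on the basis only through its span.

\subsection{Relative TD methods}

The preferred baseline in \cite{SKM} is $\mu=\varpi$. We call \eqref{e:rtd} with this choice the \emph{known-baseline} algorithm. In practice $\bpsi$ must be estimated. By the \emph{running average} of a sequence $\{V_n\}$ we mean
\[
\bar V_0=V_0,\qquad \bar V_n=\bar V_{n-1}+\nu_n(V_n-\bar V_{n-1}),\qquad \nu_n=(n+1)^{-\rho'},\quad \tfrac12<\rho'<1 .
\]

\head{$\varpi$-RTD($\lambda$) learning \cite{SKM}.} In \eqref{e:rtd}, replace $\mu(Q^{\theta_n})$ by $\bpsi_n^\T\theta_n$, where $\bpsi_n$ is the running average of $\psi(Z_n)$.
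\smallbreak

The algorithm proposed here differs in one respect. At each visit to a chosen state $\zb$, with $\varpi(\zb)>0$, the eligibility vector is reset to an estimate of its conditional mean.

\head{Regenerative $\varpi$-RTD($\lambda$) learning.} With $I_n=\mathbf 1\{Z_n=\zb\}$, $u_{-1}=0$ and $\omega_{-1}=0$, set
\begin{equation}\label{e:regen}
\begin{aligned}
V^q_n&=I_n\,(\beta u_{n-1}+\psi(Z_n)), &\qquad u_n&=\beta u_{n-1}+\psi(Z_n)-V_n^q,\\
V^p_n&=I_n\,(1-\beta\omega_{n-1}), & \omega_n&=\beta\omega_{n-1}+V^p_n .
\end{aligned}
\end{equation}
Let $q_n,p_n$ be the running averages of $V_n^q,V_n^p$. Run $\varpi$-RTD($\lambda$) with $\zeta_n$ replaced by $u_n+\omega_nq_n/p_n$, where $0/0=0$. Memory and work per step remain $O(d)$.

\head{Contributions}
Theorem 2.4 of \cite{SKM} bounds $\cond(\bA)$ and $\Sst$ uniformly, provided $\Sigma(0):=R-\bpsi\bpsi^\T$ is positive definite and $\lambda\gamma$ is bounded away from one. The first condition excludes the tabular basis, state aggregation, and any basis with an intercept. Under these conditions the bounds also hold for $\delta=0$, so they do not distinguish RTD from TD learning. We obtain the following.
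\begin{itemize}
\item A covariance bound for every basis with $R>0$ and all $\lambda\gamma<1$, with a matching lower bound and the exact rate of growth as $\lambda\gamma\uparrow1$ (Theorem~\ref{t:var}).
\item Removal of this growth by regeneration, with no change in $\theta^*$ and a uniformly bounded excess over the Cram\'er--Rao bound (Theorem~\ref{t:regen}).
\item A necessary and sufficient condition on $(\mu,\delta)$ for stability with every basis (Theorem~\ref{t:base}).
\item The asymptotic bias for general $\lambda$, whose existence is conjectured in \cite[\S2.1]{SKM} (Proposition~\ref{t:sa}).
\end{itemize}
The covariance and bias results include the error caused by estimating the baseline.

\head{Literature}
Stability of on-policy TD($\lambda$) is due to \cite{TVR}. Relative methods for discounted cost originate in the tabular theory of \cite{DM}. Dirichlet forms are used to remove dependence on $1-\gamma$ in \cite{LO,SKM}, and we follow this approach. Finite-time bounds free of $1/(1-\gamma)$ are obtained in \cite{KB} for a centered variant of TD(0) with i.i.d.\ samples. Our results are asymptotic, but concern a single trajectory and all $\lambda$. Divergence of the related differential TD algorithm is studied in \cite{AZ}.

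The variance of TD($\lambda$) is studied in \cite{Konda}. Instance-dependent bounds for $\lambda<1$ are given in \cite{MPWB}, together with local minimax optimality of averaged linear stochastic approximation. That optimality is relative to perturbations of the chain driving the recursion, which for $\lambda>0$ includes the trace. Relative to perturbations of $P$ alone, we find that the loss can be unbounded.

The regenerative algorithm combines two known ideas. Restarting the trace at a fixed state is used for average-cost TD(1) in \cite{KT} and \cite[\S10.4.2]{CSRL}. Replacing the trace by its conditional mean is the expected-trace method of \cite{ET}, where it is shown to reduce the variance of a single update. That method needs a conditional mean for every state, and approximating these linearly in the features changes the limit \cite{ET}. Here only one conditional mean is learned.

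Bias of the order of the step-size is established for Markovian stochastic approximation in \cite{HCX,LM}. As noted in \cite{SKM}, the ergodicity condition behind the bias formula used there fails for the trace. Our proofs use the Poisson equation technique of \cite{BMP}. The Cram\'er--Rao calculation is the usual one for Markov chain models \cite{GW}.

\head{Organization}
The results are stated in Section~\ref{s:main} and illustrated in closed form in Section~\ref{s:ex}. Section~\ref{s:conc} concludes. All proofs are in the appendix.

\section{Main Results}\label{s:main}

Two assumptions are in force throughout.

\head{(A0)} The chain $\{Z_n\}$ is unichain and aperiodic.

\head{(A1)} $R>0$.
\smallbreak

Except in Section~\ref{s:base} we take $\mu=\varpi$. The results are expressed through the scalars
\begin{equation}\label{e:tau}
s=1-\lambda\gamma,\qquad t=1-\gamma+\delta,\qquad m^2=\bpsi^\T R^{-1}\bpsi,\qquad \eps^2=1-m^2,\qquad \tau=m^2t+\eps^2s ,
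\end{equation}
with $m,\eps\in[0,1]$. Here $\eps$ is the $L^2(\varpi)$ distance from the constant $1$ to the span of the basis. Thus $\Sigma(0)>0$ if and only if $\eps>0$.

For a function $f$ write $\tilde f=f-\varpi(f)$. The norm $\|f\|$ and inner product are those of $L^2(\varpi)$, and $\|f\|_\infty$ is the maximum of $|f|$ on the support of $\varpi$. Define:
\begin{itemize}
\item $\nmix$, the least $n\ge1$ such that $\max_z\sum_{z'}|P^n(z,z')-\varpi(z')|\le\frac12$;
\item $\gap$, the largest number in $(0,1]$ such that $\langle f,(I-P)f\rangle\ge\gap\|\tilde f\|^2$ for all $f$;
\item $\ell$, the least number such that $\|\tilde f\|_\infty\le\ell\|\tilde f\|$ for all $f$ in the span of the basis.
\end{itemize}
The letter $C$ denotes constants depending only on $(\nmix,d,\ell,\|c\|_\infty)$, and $C_\bullet$ may depend also on $\varpi(\zb)$. Since $d\le|\mathsf Z|$ and $\ell^2\le\max\{1/\varpi(z):\varpi(z)>0\}$, for a given model these constants can be chosen independently of the basis.

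\subsection{Convergence and bias}

Denote $h=Q^{\theta^*}-\varpi(Q^{\theta^*})$, $\tzeta_n=\zeta_n-\bpsi/s$, and
\begin{equation}\label{e:AD}
\begin{aligned}
D_{n+1}&=c(Z_n)+\gamma Q^{\theta^*}(Z_{n+1})-Q^{\theta^*}(Z_n)-\delta\bpsi^\T\theta^*,\\
A_{n+1}&=\zeta_n\{\gamma\psi(Z_{n+1})-\psi(Z_n)-\delta\bpsi\}^\T,\qquad \Delta_{n+1}=\zeta_nD_{n+1}.
\end{aligned}
\end{equation}

\begin{proposition}[Convergence and asymptotic bias]\label{t:sa}
Suppose that $\tau>0$.
\pt{(i)} Each of the three algorithms converges a.s.\ to the same limit $\theta^*$. For each of them the limit \eqref{e:cov} exists, and $\sqrt N(\theta_N^{\mathsf{PR}}-\theta^*)$ is asymptotically normal with zero mean and this covariance.
\pt{(ii)} For $\varpi$-RTD($\lambda$) learning with $\rho'\ne\rho$,
\[
\E[\theta_n-\theta^*]=\bA^{-1}(\alpha_n\Upsilon+\nu_n\Upsilon')+o(\alpha_n+\nu_n),
\]
where, in steady state,
\[
\Upsilon=-\sum_{k\ge1}\E[(A_k-\bA)\Delta_0],\qquad \Upsilon'=\delta\sum_{k\ge0}\E[\tzeta_kh(Z_0)].
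\]
With a known baseline the same holds with $\nu_n=0$. For a fixed basis and any $s_0,\tau_0>0$, the vectors $\bA^{-1}\Upsilon$ and $\bA^{-1}\Upsilon'$ are bounded on $\{s\ge s_0,\ \tau\ge\tau_0,\ \delta\le1\}$.
\end{proposition}

For $\lambda=0$, $\Upsilon$ is the vector appearing in \cite[Prop.~2.2]{SKM}. Part (ii) extends that result to all $\lambda$, with two corrections. First, the factor $1/(1-\rho)$ stated there belongs to the averaged estimate and not to $\theta_n$. Second, if $\nu_n/\alpha_n\to\infty$, as in \cite{SKM}, then $\E[\theta_n-\theta^*]/\alpha_n$ diverges unless $\Upsilon'=0$. Choosing $\rho'>\rho$ avoids this, and the proof shows that the covariance is unaffected.

\subsection{Stability and asymptotic variance}

Let $\sigma_c^2$ and $\Sigma_\psi$ denote the variance and covariance in the central limit theorem for $\{c(Z_n)\}$ and $\{\psi(Z_n)\}$.

\begin{theorem}[Stability and variance]\label{t:var}
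The following hold for $\varpi$-RTD($\lambda$) learning and for the known-baseline algorithm.
\pt{(i)} For any $\delta\ge0$, the matrix $\bA$ is Hurwitz if and only if $\tau>0$. In this case $\bA+\bA^\T<0$, and for $d\ge2$,
\[
\frac{\gap^2}{4}\max\Bigl(\frac\tau s,\frac s\tau\Bigr)\le\cond\bigl(R^{-1/2}\bA R^{-1/2}\bigr)\le\frac2\gap\max\Bigl(\frac\tau s,\frac s\tau\Bigr).
\]
\pt{(ii)} For all $\gamma,\lambda,\delta\in[0,1]$ with $s,\tau>0$,
\begin{equation}\label{e:main}
\trace(R\Sst)\le C\Bigl(\frac1{1-\lambda\gamma}+\frac1{\tau^2}\Bigr).
\end{equation}
\pt{(iii)} If $\bpsi\ne0$ and $\delta\in(0,1]$ is fixed, then
\[
\lim_{\lambda\gamma\uparrow1}(1-\lambda\gamma)\Sst=\tfrac12\sigma_c^2\,\Gamma\Sigma_\psi\Gamma,\qquad \Gamma=R^{-1}-m^{-2}R^{-1}\bpsi\bpsi^\T R^{-1}.
\]
\pt{(iv)} If $\eps=0$, $\sigma_c>0$ and $\Sigma_\psi\ne0$, there are $c_1,c_2>0$ such that, throughout the range in \textup{(ii)},
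\[
\trace(R\Sst)\ge c_1\Bigl(\frac1{1-\lambda\gamma}+\frac1{\tau^2}\Bigr)-c_2 .
\]
\end{theorem}

If $\eps>0$ and $s\ge s_0$ then $\tau\ge\eps^2s_0$, so (i) and (ii) contain \cite[Thm.~2.4(ii)]{SKM}. When the span contains the constants, $\tau=1-\gamma+\delta$. Under the conditions of (iv), the error is then of exact order $(1-\gamma)^{-2}$ for TD($\lambda$), whereas for RTD($\lambda$) with fixed $\delta>0$ it is $O(1/(1-\lambda\gamma))$.

Part (iii) shows that the restriction on $\lambda\gamma$ in \cite{SKM} cannot be dropped without changing the algorithm. For example, the limit is non-zero whenever $d\ge2$, $\sigma_c>0$ and $\Sigma_\psi>0$.

\subsection{Regeneration}

The benchmark for any estimator is obtained by regarding $\theta^*$ as a function of the unknown matrix $P$. Let $k$ satisfy $\E[k(Z_0,Z_1)\mid Z_0]=0$, and let $\dot\theta(k)$ be the derivative of $\theta^*$ at $r=0$ along the family $P(z,z')(1+rk(z,z'))$ on the recurrent class. The Fisher information per transition is $\E[k(Z_0,Z_1)^2]$. The Cram\'er--Rao matrix is therefore defined by
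\[
x^\T\Scr x=\sup\bigl\{(x^\T\dot\theta(k))^2:\ \E[k(Z_0,Z_1)^2]\le1\bigr\},\qquad x\in\R^d .
\]

\begin{theorem}[Uniform variance bound]\label{t:regen}
Let $\Sreg$ be the covariance \eqref{e:cov} for the regenerative algorithm, and $\Sst$ that for $\varpi$-RTD($\lambda$) learning. For all $\gamma,\lambda,\delta\in[0,1]$ with $s,\tau>0$:
\pt{(i)} $\Scr\le\Sreg\le\Sst$ in the positive semidefinite order.
\pt{(ii)} $\trace(R\Sreg)\le C_\bullet/\tau^2$. In particular, if $\bpsi\ne0$ and $\delta>0$, then
\[
\sup_{\lambda\gamma<1}\trace(R\Sreg)\le\frac{C_\bullet}{m^4\delta^2}.
\]
\pt{(iii)} $\trace\bigl(R(\Sreg-\Scr)\bigr)\le C_\bullet(1+\eps s/\tau)^4$.
\end{theorem}

The ratio $\eps s/\tau$ is zero if $\eps=0$ and at most $1/\eps$ otherwise. Hence for \emph{every} basis the excess in (iii) is bounded over the whole parameter range, including $\delta=0$. Any unbounded growth of $\Sreg$ is thus shared by the Cram\'er--Rao bound. In contrast, the excess for $\varpi$-RTD($\lambda$) grows as $1/(1-\lambda\gamma)$ whenever the limit in Theorem~\ref{t:var}(iii) is non-zero.

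\subsection{Sensitivity to the baseline}\label{s:base}

Now let $\mu$ be arbitrary. Denote
\begin{equation}\label{e:GL}
G=(I-\beta P)^{-1},\qquad L=G(I-\gamma P),\qquad \clE(f)=\langle\tilde f,L\tilde f\rangle .
\end{equation}
The distance from $\mu$ to $\varpi$ is measured by
\[
\chi=\sup\{\mu(f)-\varpi(f):\ \clE(f)\le1\}\in[0,\infty].
\]
By Lemma~\ref{t:dir} and the Cauchy--Schwarz inequality, $\chi^2$ is at most $\gap^{-1}$ times the chi-squared divergence of $\mu$ from $\varpi$.

\begin{theorem}[Stability threshold]\label{t:base}
Fix $\lambda\gamma<1$ and $\delta>0$.
\pt{(i)} $\bA$ is Hurwitz for every basis satisfying \textup{(A1)} if and only if
\[
\delta^2\chi^2<4(1-\lambda\gamma)(1-\gamma+\delta).
\]
\pt{(ii)} If $4st<\delta^2\chi^2<\infty$, there is a two-dimensional basis containing a constant for which $\bA$ has an eigenvalue with positive real part.
\end{theorem}

Consequently $\varpi$ is the only baseline that is stabilizing for every basis and every $\delta>0$. The instability in \cite[Thm.~2.3(ii)]{SKM} requires $\mu$ to charge transient states, whereas (ii) applies to irreducible chains.

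\section{Example}\label{s:ex}

Let $\{Z_n\}$ be i.i.d.\ and uniform on $\{-1,1\}$, with $c(z)=\eta+z$, $\psi(z)=(1;z)$ and $\zb=1$. Then $R=I$, $\eps=0$, $\bA=-\diag(t/s,1)$, $\theta^*=(\eta/t;1)$ and $D_{n+1}=\gamma Z_{n+1}$.

The three covariance matrices in Theorem~\ref{t:regen} can be read from \eqref{e:three} below. Each is diagonal, with first entry $(\gamma-\delta)^2/t^2$. The second entries are
\[
\Sst(2,2)=\frac{\gamma^2}{1-\beta^2},\qquad \Sreg(2,2)=\frac{2\gamma^2}{2-\beta^2},\qquad \Scr(2,2)=\gamma^2 .
\]
For $\gamma=\lambda=0.999$ these are approximately $250$, $2$ and $1$. The baseline controls the first coordinate, and regeneration controls the second.

In this example $\Upsilon'=(0;\delta/s)$. For $\delta>0$ and $\rho'<\rho$, the second coordinate of $\varpi$-RTD($\lambda$) therefore has bias asymptotic to $-\delta\nu_n/s$.

\section{Conclusions}\label{s:conc}

The variance of TD($\lambda$) learning has two sources of growth: the nearly constant component of the value function, and the long memory of the eligibility vector. A stationary baseline removes the first, and a reset at a single state removes the second.

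The results concern the limit $N\to\infty$ with parameters fixed. The constant $C_\bullet$ deteriorates when $\zb$ is rarely visited, although the ordering $\Sreg\le\Sst$ always holds. Regeneration does not change $\bA$, which has a singular value of order $\tau/s$. Finite-time bounds that are uniform as $\lambda\gamma\uparrow1$ are not obtained here.

\appendix
\section{Appendices}

Steady-state expectations refer to the two-sided stationary chain. The Euclidean norm is $|\cdot|$, and $\|\cdot\|_p$ is the $L^p$ norm of a random vector. Since $\E[\zeta_0f(Z_0)]=\varpi(\psi\,Gf)$ and $G1=1/s$, the mean flow is
\begin{equation}\label{e:flow}
\bA\theta+\bar b=\varpi\bigl(\psi\,G\{c-(I-\gamma P)Q^\theta-\delta\mu(Q^\theta)\}\bigr).
\end{equation}
The operator $L$ preserves zero-mean functions, and $L1=(1-\gamma)/s$. Hence, for $f=x^\T\psi$ and $g=y^\T\psi$,
\begin{equation}\label{e:form}
-x^\T\bA y=\frac ts\,\varpi(f)\varpi(g)+\langle\tilde f,L\tilde g\rangle+\frac\delta s\,\varpi(f)\mu(\tilde g).
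\end{equation}
We take $\mu=\varpi$, so that the last term vanishes, until Section~\ref{a:base}.

\subsection{Dirichlet forms and the inverse of $\bA$}

If $\varpi(f)=0$ then $\|P^kf\|_\infty\le2^{-\lfloor k/\nmix\rfloor}\|f\|_\infty$. Summing this bound gives
\begin{equation}\label{e:mix}
\|Gf\|_\infty\le2\nmix\|f\|_\infty,\qquad \Bigl\|\sum_{k\ge0}\beta^kf(Z_{-k})\Bigr\|_2\le\frac{C\|f\|_\infty}{\sqrt s}.
\end{equation}
The next lemma makes explicit the constant in \cite[Prop.~A.2]{SKM}.

\begin{lemma}\label{t:dir}
We have $\gap\ge1/(18\nmix^2)$. The operator $L$ has norm at most $2$ for both $\|\cdot\|$ and $\|\cdot\|_\infty$, and $\clE(f)\ge\gap\|\tilde f\|^2$ for all $f$.
\end{lemma}

\begin{proof}
Let $\varpi(f)=0$ and $n=3\nmix$. The operator $P^n-1\otimes\varpi$ has norm at most $1/8$ on $L^\infty(\varpi)$ and at most $2$ on $L^1(\varpi)$. By interpolation its norm on $L^2(\varpi)$ is at most $1/2$. Therefore
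\[
\|f\|^2\le\|f(Z_n)-f(Z_0)\|_2^2\le n^2\|f(Z_1)-f(Z_0)\|_2^2=2n^2\langle f,(I-P)f\rangle ,
\]
which is the first claim.

Next, $L=I-\varrho K$, where $\varrho=(\gamma-\beta)/s\in[0,1]$ and $K=sGP$ is a transition matrix with invariant pmf $\varpi$. This gives the norm bounds. Put $\phi=Gf$ and $v=(I-P)\phi$. Then $v=(I-K)f$ and $f=s\phi+\beta v$. Since $s+\beta=1$, convexity gives
\[
\langle f,(I-K)f\rangle=s\langle\phi,(I-P)\phi\rangle+\beta\|v\|^2\ge\gap\bigl(s\|\phi\|^2+\beta\|v\|^2\bigr)\ge\gap\|f\|^2 .
\]
The last claim follows because $L=(1-\varrho)I+\varrho(I-K)$.
\end{proof}

\head{Normalized coordinates.}
A change of basis $\psi\mapsto T\psi$ sends $\bA$ to $T\bA T^\T$ and $R$ to $TRT^\T$. By \eqref{e:Xi} below, it sends each covariance $\Sigma_\Theta$ to $T^{-\T}\Sigma_\Theta T^{-1}$. For steady-state calculations we may therefore assume that $R=I$ and $\bpsi=me_1$. Then $\Sigma(0)=\diag(\eps^2,1,\dots,1)$, so that
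\begin{equation}\label{e:sup}
\|\tpsi_1\|_\infty\le\ell\eps,\qquad \|\tpsi_i\|_\infty\le\ell\quad(i\ge2).
\end{equation}
Write $B=-\bA$, and split vectors as $x=(x_1;x_\perp)$.

\begin{proof}[Proof of Theorem~\ref{t:var}(i)]
Let $W=\diag(\sqrt{\tau/s},1,\dots,1)$. For $f=x^\T\psi$ we have $|Wx|^2=(t/s)\varpi(f)^2+\|\tilde f\|^2$. By \eqref{e:form} and Lemma~\ref{t:dir},
\begin{equation}\label{e:sector}
x^\T Bx\ge\gap|Wx|^2,\qquad |x^\T By|\le2|Wx||Wy|.
\end{equation}
If $\tau=0$ then $Be_1=0$. If $\tau>0$ then $B+B^\T>0$, so $\bA$ is Hurwitz.

In the latter case $B'=W^{-1}BW^{-1}$ satisfies $\|B'\|\le2$ and $x^\T B'x\ge\gap|x|^2$. It follows that $\|B'^{-1}\|\le1/\gap$ and $x^\T B'^{-1}x\ge\gap|x|^2/4$. Hence
\[
\gap\|W\|^2\le\|B\|\le2\|W\|^2,\qquad \tfrac\gap4\|W^{-1}\|^2\le\|B^{-1}\|\le\tfrac1\gap\|W^{-1}\|^2 .
\]
Multiplying these gives the bounds on the condition number.
\end{proof}

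From here through Section~\ref{a:regen} we assume $\tau>0$.

\begin{lemma}\label{t:inv}
Suppose that $x=B^{-1}y$, with $|y_1|\le a_1/s+\eps a_2$ and $|y_\perp|\le a_2$. Then
\[
|x_1|\le C\,\frac{a_1+\eps sa_2}{\tau},\qquad \eps|x_1|+|x_\perp|\le C\Bigl(a_2+\frac{\eps a_1}{\tau}\Bigr).
\]
The same holds for random vectors or sequences, with $|\cdot|$ replaced by any seminorm $\sigma$ such that $\sigma(Ty)\le\|T\|\sigma(y)$ for all matrices $T$.
\end{lemma}

\begin{proof}
By \eqref{e:form}, the blocks $B_{1\perp}$ and $B_{\perp1}$ have norm at most $2\eps$. By \eqref{e:sector}, $\|B_{\perp\perp}^{-1}\|\le1/\gap$. The Schur complement $S=B_{11}-B_{1\perp}B_{\perp\perp}^{-1}B_{\perp1}$ equals $v^\T Bv$ for $v=(1;-B_{\perp\perp}^{-1}B_{\perp1})$, so $S\ge\gap\tau/s$. The bounds now follow from $\eps^2s\le\tau$ and
\begin{equation}\label{e:schur}
x_1=S^{-1}(y_1-B_{1\perp}B_{\perp\perp}^{-1}y_\perp),\qquad x_\perp=B_{\perp\perp}^{-1}(y_\perp-B_{\perp1}x_1).\qedhere
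\end{equation}
\end{proof}

Define the functions
\[
H=G\{c-(I-\gamma P)Q^{\theta^*}-\delta\bpsi^\T\theta^*\},\qquad Y=\gamma h+\beta\tilde H,
\]
and the martingale difference sequence $M_{n+1}=Y(Z_{n+1})-PY(Z_n)$. Equation \eqref{e:flow} gives $\varpi(\psi H)=0$. Direct substitution gives
\begin{equation}\label{e:DM}
D_{n+1}=M_{n+1}+H(Z_n)-\beta H(Z_{n+1}),\qquad \tilde H=G\tilde c-Lh,\qquad Y=G\{\beta\tilde c+(\gamma-\beta)h\}.
\end{equation}

\begin{lemma}\label{t:size}
If $\delta\le1$ then
\[
\|h\|_\infty\le C(1+\eps m/\tau),\qquad \|H\|_\infty\le C(1+\eps/\tau),\qquad \|Y\|_\infty\le C(1+\eps s/\tau).
\]
\end{lemma}

\begin{proof}
Note that $t,\tau\le2$. We have $\theta^*=B^{-1}\bar b$ with $\bar b=\varpi(c)\bpsi/s+\varpi(\tpsi\,G\tilde c)$. Lemma~\ref{t:inv}, with $a_1=Cm$ and $a_2=C$, gives
\[
|\theta^*_1|\le C(m+\eps s)/\tau,\qquad \|h\|\le\eps|\theta_1^*|+|\theta_\perp^*|\le C(1+\eps m/\tau).
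\]
The bound on $\|h\|_\infty$ follows from the definition of $\ell$. By \eqref{e:DM}, $\tilde H$ obeys the same bound. The bound on $Y$ follows from \eqref{e:DM} and $\gamma-\beta\le s$.

It remains to bound $\bar H=\varpi(H)$. First, $s\bar H=\varpi(c)-tm\theta_1^*$. Since $tm^2\le\tau$ and $2m\eps\sqrt{ts}\le\tau$, this gives $s|\bar H|\le C$. Second, $\varpi(\psi_1H)=0$ gives
\[
m|\bar H|=|\langle\tpsi_1,\tilde H\rangle|\le C\eps(1+m/\tau).
\]
If $m\ge\frac12$, the second bound yields $|\bar H|\le C\eps/\tau$. If $m<\frac12$, then $\eps\ge\frac12$ and $\tau\le m+s$. Adding the two bounds gives $(m+s)|\bar H|\le C(1+m/\tau)$, and again $|\bar H|\le C\eps/\tau$.
\end{proof}

\subsection{Eligibility vectors}

Let $\clF_n=\sigma(Z_k:k\le n)$. The vector $\phi_n=(\zeta_n,u_n,\omega_n)$ is obtained from $\phi_{n-1}$ by an affine map determined by $Z_n$. These maps have Lipschitz constant at most $\beta$ and preserve a common compact set. Call a sequence \emph{regular} if it has the form $F_{n+1}=F(Z_n,\phi_n,Z_{n+1})$ with $F$ Lipschitz on this set. Sums and products of regular sequences are regular. The steady-state mean is denoted $\bar F$.

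\begin{lemma}\label{t:poisson}
If $F$ is regular, there are $K<\infty$ and $r<1$ such that $|\E[F_{n+k}\mid\clF_n]-\bar F|\le Kr^k$ for $k\ge1$. With $\hat F_n=\sum_{k\ge1}\E[F_{n+k}-\bar F\mid\clF_n]$,
\begin{equation}\label{e:poisson}
F_{n+1}-\bar F=M^F_{n+1}+\hat F_n-\hat F_{n+1}.
\end{equation}
Both $\hat F$ and $M^F$ are regular with zero steady-state mean, and $M^F$ is a martingale difference sequence. Moreover, $N^{-1/2}\sum_{n=1}^N(F_n-\bar F)$ is asymptotically normal, and its second moment converges to the limiting covariance $\Sigma(F):=\E[M_1^F(M_1^F)^\T]$, evaluated in steady state.
\end{lemma}

\begin{proof}
Up to an error $O(\beta^j)$, $F_{n+k}$ is a fixed bounded function of $(Z_{n+k-j-1},\dots,Z_{n+k})$. Taking $j=\lfloor k/2\rfloor$ and using geometric ergodicity of $Z$ gives the first claim.

The $k$th term of $\hat F_n$ is a function of $(Z_n,\phi_n)$ with Lipschitz constant $O(\beta^{k-1})$, so $\hat F$ is regular. Equation \eqref{e:poisson} defines $M^F$, and $\E[M^F_{n+1}\mid\clF_n]=0$ by construction. Finally, \eqref{e:poisson} implies the law of large numbers in $L^2$ for every regular sequence, in particular for $M^F(M^F)^\T$. The central limit theorem for bounded martingale differences completes the proof.
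\end{proof}

Write $F\simeq F'$ if $F_{n+1}-F'_{n+1}$ is a constant plus $U_n-U_{n+1}$, with $U$ bounded. In this case $\Sigma(F)=\Sigma(F')$. The seminorm $\sigma(F)=(\trace\Sigma(F))^{1/2}$ is admissible in Lemma~\ref{t:inv}. For $F_n=f(Z_n)$ we have
\begin{equation}\label{e:state}
M^f_{n+1}=f^\sharp(Z_{n+1})-Pf^\sharp(Z_n),\qquad f^\sharp=\sum_{k\ge0}P^k\tilde f,\qquad \sigma(f)\le C\|f\|_\infty .
\end{equation}

Let $\bzeta=\E[\zeta_0\mid Z_0=\zb]$ and $\bar p=\E[V_0^p]\ge s\varpi(\zb)$, both in steady state. Define
\[
\zeta_n^\bullet=u_n+\omega_n\bzeta,\qquad j_n=V_n^q-V_n^p\bzeta .
\]
By \eqref{e:regen},
\begin{equation}\label{e:zb}
\zeta_n^\bullet=\beta\zeta_{n-1}^\bullet+\psi(Z_n)-j_n .
\end{equation}
Let $n_\bullet=\min\{k\ge0:Z_{-k}=\zb\}$, and let $\mathcal G$ be the $\sigma$-field generated by $n_\bullet$ and $\{Z_{k-n_\bullet}:k\ge0\}$.

\begin{lemma}\label{t:cond}
In steady state, $\zeta_0^\bullet=\E[\zeta_0\mid\mathcal G]$, $\E[j_1]=0$, and $\E[\omega_0D_1]=\bar pH(\zb)$. Moreover, $\|\zeta^\bullet_{0,i}-\bpsi_i/s\|_2\le C_\bullet\|\tpsi_i\|_\infty$ for each $i$.
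\end{lemma}

\begin{proof}
On $\{n_\bullet=k\}$ we have $\omega_0=\beta^k$ and $\zeta_0=u_0+\beta^k\zeta_{-k}$. This event is the intersection of $\{Z_{-k}=\zb\}$ with an event determined by later states. The Markov property at time $-k$ gives the first identity. Since $I_1$ is $\mathcal G$-measurable,
\[
0=\E[I_1(\zeta_1-\bzeta)]=\E[I_1(\beta\zeta_0^\bullet+\psi(Z_1)-\bzeta)]=\E[j_1].
\]
By \eqref{e:DM} and stationarity, $\E[\omega_0D_1]=\E[(\omega_1-\beta\omega_0)H(Z_1)]=\E[V_1^pH(Z_1)]=\bar pH(\zb)$.

For the last claim, write
\[
\zeta_0^\bullet-\bpsi/s=\sum_{k<n_\bullet}\beta^k\tpsi(Z_{-k})+\omega_0\sum_{k\ge0}\beta^k\,\E[\tpsi(Z_{-k})\mid Z_0=\zb].
\]
By mixing, the $i$th component of the second sum is at most $C\|\tpsi_i\|_\infty/\varpi(\zb)$ in magnitude. Choose $k$ with $2^{-k}\le\varpi(\zb)/2$. Then $P^{k\nmix}(z,\zb)\ge\varpi(\zb)/2$ for all $z$. Hence $n_\bullet$ has a geometric tail and $\|n_\bullet\|_2\le C_\bullet$, which bounds the first sum.
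\end{proof}

\subsection{Proof of Proposition~\ref{t:sa}}

In this subsection the coordinates and the initial condition are arbitrary, and $K$ and $O(\cdot)$ may depend on all parameters. Let $V_n=\psi(Z_n)$ for $\varpi$-RTD($\lambda$), and $V_n=(\psi(Z_n);V_n^q;V_n^p)$ for the regenerative algorithm. Let $\tilde V_n$ be $V_n$ minus its steady-state mean, and let $y_n$ be the running average of $\tilde V_n$. With a known baseline take $y_n=0$ and $\nu_n=0$. Put $\kappa_n=\alpha_n+\nu_n$ and $\tth_n=\theta_n-\theta^*$.

\head{Step 1: a common form.} Each algorithm can be written
\begin{equation}\label{e:common}
\tth_{n+1}=\tth_n+\alpha_{n+1}[A_{n+1}\tth_n+\Delta_{n+1}+J_{n+1}y_n+e_{n+1}],\qquad |e_{n+1}|\le K|y_n|(|\tth_n|+|y_n|),
\end{equation}
where $A,\Delta,J$ are regular with means $\bA,0,\bar J$. With a known baseline, $J=0$ and $e=0$. For $\varpi$-RTD($\lambda$), $J_{n+1}=-\delta\zeta_n\theta^{*\T}$ and $e_{n+1}=-\delta\zeta_ny_n^\T\tth_n$.

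For the regenerative algorithm, use $\zeta_n^\bullet$ in place of $\zeta_n$ in \eqref{e:AD}. By Lemma~\ref{t:cond} the means of $A$ and $\Delta$ are unchanged. The ratio $q_n/p_n$ is bounded because $|V_n^q|\le KV_n^p$. It is a smooth function of $y_n=(y^\psi_n;y^q_n;y^p_n)$ near the origin, where it equals $\bzeta$ because $\E[j_1]=0$. Taylor expansion gives \eqref{e:common} with
\[
J_{n+1}y=-\delta\zeta_n^\bullet\theta^{*\T}y^\psi+\omega_nD_{n+1}(y^q-y^p\bzeta)/\bar p .
\]

By Theorem~\ref{t:var}(i), there is $a>0$ with $x^\T\bA x\le-a|x|^2$ for all $x$. Hence $\|I+\alpha_n\bA\|\le1-a\alpha_n/2$ for large $n$. We repeatedly use the following comparison, valid since $\rho<1$. If $v_{n+1}\le(1-a'\alpha_{n+1})v_n+\alpha_{n+1}O(n^{-q})$ with $a'>0$, then $v_n\le O(n^{-q})$. The same holds with $o$ in place of $O$.

\head{Step 2: fourth moments.} We have $y_n=\sum_{k\le n}w_{k,n}\tilde V_k$, with $w_{k,n}=\nu_k\prod_{i=k+1}^n(1-\nu_i)$. The weights sum to one. They increase in $k$ to $\nu_n$, since $\nu_k^{-1}-\nu_{k-1}^{-1}\le1$. By \eqref{e:poisson} and summation by parts, $y_n=\sum_{k=1}^nw_{k,n}M_k^V+O(\nu_n)$. As $\sum_kw_{k,n}^2\le\nu_n$, the Azuma--Hoeffding inequality gives
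\[
\Prob\{|y_n|>x+K\nu_n\}\le K\exp\{-x^2/(K\nu_n)\},\qquad x>0.
\]
In particular $\|y_n\|_4=O(\sqrt{\nu_n})$. Also, \eqref{e:common} gives the deterministic bound $|\tth_n|\le K\exp(Kn^{1-\rho})$. Since $\rho'>1-\rho$, for each $x_0>0$,
\begin{equation}\label{e:tail}
\E\bigl[|\tth_n|^4\mathbf 1\{|y_n|>x_0\}\bigr]=O(\kappa_n^2).
\end{equation}

Define $\Psi_n(x)=4|x|^2x^\T(\hat A_nx+\hat\Delta_n)$ and $v_n=\E[|\tth_n|^4+\alpha_n\Psi_n(\tth_n)]$. Abbreviate $x=\tth_n$ and $\alpha=\alpha_{n+1}$. Since $|\tth_{n+1}-x|\le K\alpha(1+|x|)$,
\begin{align*}
|\tth_{n+1}|^4&\le|x|^4+4\alpha|x|^2x^\T(A_{n+1}x+\Delta_{n+1})+K\alpha|y_n|(|x|^3+|x|^4)+K\alpha^2(|x|^2+|x|^4+\alpha^2),\\
\Psi_{n+1}(\tth_{n+1})&\le\Psi_{n+1}(x)+K\alpha(|x|^2+|x|^4+\alpha^2).
\end{align*}
By \eqref{e:poisson},
\[
\E\bigl[4|x|^2x^\T(A_{n+1}x+\Delta_{n+1})+\Psi_{n+1}(x)\mid\clF_n\bigr]=4|x|^2x^\T\bA x+\Psi_n(x).
\]
Combining these with $\alpha_n-\alpha_{n+1}=O(\alpha^2)$ gives
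\[
v_{n+1}\le v_n+\alpha\,\E\bigl[-4a|x|^4+K|y_n|(|x|^3+|x|^4)+K\alpha(|x|^2+|x|^4+\alpha^2)\bigr].
\]
Apply Young's inequality to $|y_n||x|^3$ and $\alpha|x|^2$, and apply \eqref{e:tail} with small $x_0$ to $|y_n||x|^4$. For large $n$ this yields $v_{n+1}\le v_n-2a\alpha\E|x|^4+K\alpha\kappa_n^2$. Young's inequality also gives $|v_n-\E|x|^4|\le\frac12\E|x|^4+K\alpha^4$. Therefore $v_{n+1}\le(1-\frac43a\alpha)v_n+K\alpha\kappa_n^2$, and $\E|\tth_n|^4=O(\kappa_n^2)$. This is summable, so $\theta_n\to\theta^*$ a.s.

\head{Step 3: second moments.} Let $x_n=(\tth_n;y_n)$ and $\Lambda_n=[A_n,\ J_n]$. Applying \eqref{e:poisson} to $\Lambda$ and $\Delta$ in \eqref{e:common} gives
\begin{equation}\label{e:dec}
\frac{\tth_{n+1}-\tth_n}{\alpha_{n+1}}=\bA\tth_n+\bar Jy_n+M^\Delta_{n+1}+M^\Lambda_{n+1}x_n+U_n-U_{n+1}+r_{n+1},
\end{equation}
where $U_n=\hat\Delta_n+\hat\Lambda_nx_n$ and $r_{n+1}=\hat\Lambda_{n+1}(x_{n+1}-x_n)+e_{n+1}$. By Step 2, $\|U_n\|_2=O(1)$ and $\|r_{n+1}\|_2=O(\kappa_n)=o(n^{-1/2})$. When the baseline is estimated we also have
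\begin{equation}\label{e:y}
y_n=\tilde V_{n+1}+\frac{y_n}{\nu_{n+1}}-\frac{y_{n+1}}{\nu_{n+2}}+\Bigl(\frac1{\nu_{n+2}}-\frac1{\nu_{n+1}}\Bigr)y_{n+1},
\end{equation}
in which the last term is $O(n^{\rho'/2-1})$ in $L^2$.

If $\nu_n=O(\alpha_n)$, absorb $\bar Jy_n$ into the remainder in \eqref{e:dec}. Otherwise substitute \eqref{e:y} and apply \eqref{e:poisson} to $V$. In either case the right side of \eqref{e:dec} becomes $\bA\tth_n+M'_{n+1}+U_n'-U'_{n+1}+r'_{n+1}$. Here $M'$ is a martingale difference sequence bounded in $L^2$, $\|U'_n\|_2=O(\alpha_n^{-1/2})$, and $\|r'_n\|_2=O(\alpha_n^{1/2})$. Thus $\xi_n=\tth_n+\alpha_{n+1}U_n'$ satisfies
\[
\xi_{n+1}=(I+\alpha_{n+1}\bA)\xi_n+\alpha_{n+1}(M'_{n+1}+r''_{n+1}),\qquad \|r_n''\|_2=O(\alpha_n^{1/2}).
\]
Apply the comparison in Step 1 to the mean square of the response to $M'$, and to the $L^2$ norm of the remaining part of $\xi_n$. This gives $\|\tth_n\|_2=O(\alpha_n^{1/2})$.

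\head{Step 4: averaging.} Sum \eqref{e:dec} over $n<N$. By summation by parts and Step 3, the left side is $O(N^{\rho/2})$ in $L^2$. The terms involving $M^\Lambda$, $U$ and $r$ contribute $o(\sqrt N)$. By \eqref{e:y}, $\sum\bar Jy_n=\sum\bar J\tilde V_{n+1}+O(N^{\rho'/2})$ in $L^2$. Therefore
\begin{equation}\label{e:Xi}
\sqrt N(\theta_N^{\mathsf{PR}}-\theta^*)=-\bA^{-1}\frac1{\sqrt N}\sum_{n=1}^N\Xi_n+o_{L^2}(1),\qquad \Xi_n=\Delta_n+\bar J\tilde V_n .
\end{equation}
Lemma~\ref{t:poisson} now proves (i), with covariance $\bA^{-1}\Sigma(\Xi)\bA^{-\T}$.

\head{Step 5: bias.} For the algorithms in (ii), $\E|e_{n+1}|=O(\sqrt{\alpha_n\nu_n})=o(\kappa_n)$. Since $x_n\to0$ in $L^2$, and since $\hat A\Delta$ and $\hat J\tilde V$ are regular,
\[
\E[r_{n+1}]=\alpha_{n+1}\E[\hat A_{n+1}\Delta_{n+1}]+\nu_{n+1}\E[\hat J_{n+1}\tilde V_{n+1}]+o(\kappa_n)=-\alpha_n\Upsilon-\nu_n\Upsilon'+o(\kappa_n).
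\]
Also $\E[U_n]\to0$. Moreover $\E[y_n]=o(\kappa_n)$ by dominated convergence, because $\E[\tilde V_k]$ decays geometrically while $w_{k,n}/\nu_n\le1$ tends to zero for each fixed $k$. Taking expectations in \eqref{e:dec}, the vector
\[
b_n=\E[\tth_n+\alpha_{n+1}U_n]-\bA^{-1}(\alpha_n\Upsilon+\nu_n\Upsilon')
\]
satisfies $b_{n+1}=(I+\alpha_{n+1}\bA)b_n+\alpha_{n+1}o(\kappa_n)$. Hence $b_n=o(\kappa_n)$, which is the stated expansion.

On $\{s\ge s_0,\tau\ge\tau_0,\delta\le1\}$, both $\bA^{-1}$ and $\theta^*$ are bounded by \eqref{e:sector}. The constants in Lemma~\ref{t:poisson} are uniform there, since $\beta\le1-s_0$. This proves the last claim. \qed

\subsection{Proof of Theorem~\ref{t:var}(ii)--(iv)}

We work in steady state and in normalized coordinates. Put $\iota=0$ for a known baseline and $\iota=1$ otherwise. Then $\Xi_{n+1}=\zeta_nD_{n+1}-\iota(\delta/s)\bpsi\,h(Z_{n+1})$. By \eqref{e:DM} and $\beta\zeta_n=\zeta_{n+1}-\psi(Z_{n+1})$,
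\begin{equation}\label{e:rep}
\Xi_{n+1}\simeq\zeta_nM_{n+1}+f^\circ(Z_{n+1}),\qquad f^\circ=\psi H-\iota\frac\delta s\bpsi\,h .
\end{equation}
Also, $M_{n+1}+sH(Z_{n+1})\simeq D_{n+1}\simeq\{c-(1-\gamma)h\}(Z_{n+1})$. With $t_\iota=1-\gamma+\iota\delta\le t$, it follows that
\begin{equation}\label{e:cen}
\Xi_{n+1}\simeq\tzeta_nM_{n+1}+(\tpsi H)(Z_{n+1})+\frac{\bpsi}{s}\,(c-t_\iota h)(Z_{n+1}).
\end{equation}

\pt{(ii)} By \eqref{e:mix}, \eqref{e:state} and Lemma~\ref{t:size}, the $i$th component of the first two terms of \eqref{e:cen} has $\sigma$-seminorm at most $C\|\tpsi_i\|_\infty(s^{-1/2}+\eps/\tau)$. The third term affects only the first component. Its seminorm is at most $Cm(1+t\|h\|_\infty)/s\le C/s$, since $tm^2\le\tau$.

In view of \eqref{e:sup}, Lemma~\ref{t:inv} applies to $x=B^{-1}\Xi$ with $a_1=C$ and $a_2=C(s^{-1/2}+\eps/\tau)$. As $\eps sa_2\le C$, it gives $\sigma(x_1)\le C/\tau$ and $\sigma(x_\perp)\le C(s^{-1/2}+\eps/\tau)$. Since $\trace\Sst=\sigma(x)^2$, this proves \eqref{e:main}.

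\pt{(iii)} As $s\to0$ we have $\tau\to m^2\delta>0$, so $h$, $H$ and $Y$ remain bounded. Since $L=I-(\gamma-\beta)GP$, we have $B_{\perp\perp}\to I$. By \eqref{e:schur}, $B^{-1}e_1=O(s)$ and $B^{-1}\to I-e_1e_1^\T=\Gamma$. After multiplication by $B^{-1}$, the last two terms of \eqref{e:cen} therefore have bounded seminorm. It suffices to show that
\[
s\,\E[\tzeta_0\tzeta_0^\T M_1^2]\to\tfrac12\sigma_c^2\Sigma_\psi .
\]
By \eqref{e:DM}, $Y\to c^\sharp$. Hence $\E[M_1^2\mid\clF_0]$ converges uniformly to a function $v(Z_0)$ with $\varpi(v)=\sigma_c^2$. By \eqref{e:mix} we may replace $M_1^2$ by $v(Z_0)$. For the mean of $v$, use
\[
s\,\E[\tzeta_0\tzeta_0^\T]=\frac1{1+\beta}\sum_{k\in\mathbb Z}\beta^{|k|}\,\E[\tpsi(Z_0)\tpsi(Z_k)^\T]\to\tfrac12\Sigma_\psi .
\]
For the centered part, use $\tzeta_k=\beta^k\tzeta_0+O(k)$ and \eqref{e:mix} to obtain
\[
s\bigl\|\E[\tzeta_k\tzeta_k^\T\tilde v(Z_k)]\bigr\|\le C\bigl(\|P^k\tilde v\|_\infty+k\sqrt s+k^2s\bigr).
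\]
The left side does not depend on $k$. Let $s\to0$ and then $k\to\infty$.

\pt{(iv)} Here $\psi_1=1$, $\tau=t$, and $B$ is block diagonal with $B_{11}=t/s$. By \eqref{e:cen} and Lemma~\ref{t:size},
\[
\Sst(1,1)=\frac{\sigma(c-t_\iota h)^2}{t^2}\ge\frac{\sigma_c^2}{2t^2}-\sigma(h)^2\ge\frac{\sigma_c^2}{2\tau^2}-C .
\]
Neither $B_{\perp\perp}$ nor $\bar b_\perp$ depends on $\delta$, and $\varpi(H)=0$. Hence $h$, $H$, $M$, and the remaining diagonal block of $\Sst$, are independent of $\delta$. Since $\Sigma_\psi e_1=0$, we have $\Gamma\Sigma_\psi\Gamma=\Sigma_\psi\ne0$. By (iii) with $\delta=1$, there are $c',s_0>0$ such that this block has trace at least $c'/s$ for $s\le s_0$. Its trace is therefore at least $c'/s-c'/s_0$ for all $s$. Adding the two bounds proves (iv). \qed

\subsection{Proof of Theorem~\ref{t:regen}}\label{a:regen}

Take $\iota=1$. By Step 1 above and Lemma~\ref{t:cond}, the sequence in \eqref{e:Xi} for the regenerative algorithm is
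\[
\Xi^\bullet_{n+1}=\zeta_n^\bullet D_{n+1}-\frac\delta s\bpsi\,h(Z_{n+1})+H(\zb)j_{n+1}.
\]
By \eqref{e:DM} and \eqref{e:zb},
\[
\zeta_n^\bullet D_{n+1}\simeq\zeta_n^\bullet M_{n+1}+\{\psi(Z_{n+1})-j_{n+1}\}H(Z_{n+1}).
\]
Since $j_{n+1}=0$ unless $Z_{n+1}=\zb$, the two terms involving $j_{n+1}$ cancel:
\begin{equation}\label{e:repb}
\Xi^\bullet_{n+1}\simeq\zeta_n^\bullet M_{n+1}+f^\circ(Z_{n+1}).
\end{equation}
This differs from \eqref{e:rep} only in the eligibility vector.

Next we compute $\Scr$. Let $\dot P(z,z')=P(z,z')k(z,z')$. Differentiating $\varpi P=\varpi$ gives, for any fixed $f$,
\[
\dot\varpi(f)=\varpi(\dot Pf^\sharp)=\E[k(Z_0,Z_1)M_1^f].
\]
With $\theta$ held at $\theta^*$, the definition of $H$ gives $\dot H=G\dot PY-(\delta/s)\dot\varpi(h)$. The derivative of \eqref{e:flow} is therefore
\[
\varpi(\psi\,G\dot PY)+\dot\varpi(f^\circ)=\E\bigl[k(Z_0,Z_1)\,\clM\bigr],\qquad \clM:=\zeta_0M_1+M_1^{f^\circ}.
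\]
Hence $\dot\theta(k)=B^{-1}\E\bigl[k(Z_0,Z_1)\,\E[\clM\mid Z_0,Z_1]\bigr]$. Each component of $\E[\clM\mid Z_0,Z_1]$ has zero mean given $Z_0$, and so is itself an admissible $k$. The Cauchy--Schwarz inequality now identifies $\Scr$. Together with \eqref{e:rep}, \eqref{e:repb} and Lemma~\ref{t:cond}, we obtain
\begin{equation}\label{e:three}
\Sst=\Cov(B^{-1}\clM),\qquad \Sreg=\Cov\bigl(B^{-1}\E[\clM\mid\mathcal G]\bigr),\qquad \Scr=\Cov\bigl(B^{-1}\E[\clM\mid Z_0,Z_1]\bigr).
\end{equation}

\pt{(i)} This follows from \eqref{e:three}, since $\sigma(Z_0,Z_1)\subset\mathcal G$.

\pt{(ii)} By \eqref{e:repb}, the representation \eqref{e:cen} holds for $\Xi^\bullet$ with $\tzeta_n$ replaced by $\zeta_n^\bullet-\bpsi/s$. Lemmas~\ref{t:size} and~\ref{t:cond} give
\begin{equation}\label{e:last}
\|(\zeta^\bullet_{0,i}-\bpsi_i/s)M_1\|_2\le C_\bullet\|\tpsi_i\|_\infty(1+\eps s/\tau).
\end{equation}
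The other two terms are bounded as before. Thus Lemma~\ref{t:inv} applies with $a_1=C$ and $a_2=C_\bullet(1+\eps/\tau)$. Since $\tau\le2$, it gives $\sigma(B^{-1}\Xi^\bullet)\le C_\bullet/\tau$. The uniform bound follows from $\tau\ge m^2\delta$.

\pt{(iii)} By \eqref{e:three} and the Markov property, $\Sreg-\Scr=\Cov(B^{-1}y)$, where $y=(\zeta_0^\bullet-\E[\zeta_0^\bullet\mid Z_0])M_1$. The vector $y$ is $(\zeta_0^\bullet-\bpsi/s)M_1$ minus its conditional mean given $(Z_0,Z_1)$, so its components also obey the bound in \eqref{e:last}. Lemma~\ref{t:inv}, with $a_1=0$ and $a_2=C_\bullet(1+\eps s/\tau)$, gives $\|B^{-1}y\|_2\le C_\bullet(1+\eps s/\tau)^2$. \qed

\subsection{Proof of Theorem~\ref{t:base}}\label{a:base}

For $f=x^\T\psi$ and $a=\varpi(f)$, equation \eqref{e:form} reads
\[
-x^\T\bA x=\mathcal Q(f):=\frac ts\,a^2+\frac\delta s\,a\,\mu(\tilde f)+\clE(f).
\]

\pt{(i)} Suppose that $\delta^2\chi^2<4st$. Since $|\mu(\tilde f)|\le\chi\sqrt{\clE(f)}$, the form $\mathcal Q(f)$ dominates a positive definite quadratic form in $(|a|,\sqrt{\clE(f)})$. By Lemma~\ref{t:dir} it is positive whenever $\|f\|>0$. Hence $\bA+\bA^\T<0$ under (A1).

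Conversely, suppose that $\delta^2\chi^2\ge4st$. If $\chi$ is finite then $\mu$ is supported on the recurrent class, and the supremum defining $\chi$ is attained by Lemma~\ref{t:dir} and compactness. So, whether or not $\chi$ is finite, there is $g$ with $\varpi(g)=0$, $\clE(g)\le1$ and $\delta\mu(g)\ge2\sqrt{st}$. For $f=g-\sqrt{s/t}$,
\[
\mathcal Q(f)\le2-\frac{\delta\mu(g)}{\sqrt{st}}\le0 .
\]
The one-dimensional basis $\psi=f$ satisfies (A1), and has $\bA\ge0$.

\pt{(ii)} Take $g$ to attain $\chi$, and define $f$ as above. Then $g$ is not constant on the recurrent class, and $\mathcal Q(f)<0$. For $r>0$ the basis $\psi=(f;r)$ satisfies (A1), and
\[
\trace\bA=-\mathcal Q(f)-r^2t/s .
\]
This is positive for small $r$, so some eigenvalue has positive real part. \qed

\end{document}
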